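# The Exact Power of Largest Singular Value Two-Sample Tests for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Hu, Keita and Liu compare two stochastic block models through the largest singular value of the sum of their adjacency matrices, centred and scaled by the geometric mean of the fitted edge probabilities. We ask which alternatives this test detects, and whether another mean does better. For dense networks and a class of tests containing theirs, we show that the limiting power is determined by two explicit numbers, a spike strength and a shift of the spectral edge, whenever the spike strength stays away from its critical value. For the geometric mean the shift can be negative. If the edge probabilities exceed $1/4$, the power tends to **zero** for differences much larger than $n^{-1/3}$ and smaller than an explicit multiple of $n^{-1/4}$. We also find the sharp threshold for the number of nodes that must change community before the test responds. Replacing the geometric mean by the minimum keeps the null limit and gives an asymptotically unbiased test that detects differences of order $n^{-2/3}$. Outside the critical case, it is asymptotically the most powerful test in the class.

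## 1 Introduction

The stochastic block model of Holland et al. (1983) is a standard description of networks with communities. A labelling $g$ assigns each of $n$ nodes to one of $K$ communities, and distinct nodes $i,j$ are joined independently with probability $B_{g(i)g(j)}$. Bickel and Sarkar (2016) and Lei (2016) tested the fit of this model by comparing the extreme eigenvalues of a residual matrix with the Tracy–Widom law. Hu et al. (2026) extended Lei's null limit to $K=o(n^{1/6})$.

Several methods compare two networks. Ghoshdastidar and von Luxburg (2018) used the largest singular value of the standardized difference of the adjacency matrices. Other tests use entrywise deviations (Fu et al., 2022b), cycle counts (Jin et al., 2024), estimated block matrices (Nguen et al., 2024) or eigenspaces (Brahma et al., 2026). Fu et al. (2022a) used the *sum* of the adjacency matrices, centred and scaled by the geometric mean of the two fitted probabilities. They chose this mean in order to increase the power.

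Specifically, let $\mathcal X=(X_{ij})$ and $\mathcal Y=(Y_{ij})$ be independent adjacency matrices on the same nodes, with parameters $(g_x,B_x)$ and $(g_y,B_y)$. The problem is to test

$$H_0:(g_x,B_x)=(g_y,B_y)\qquad\text{against}\qquad H_1:(g_x,B_x)\ne(g_y,B_y),$$

with equality understood up to relabelling. The power results that we know for Tracy–Widom tests of this hypothesis are sufficient conditions for consistency. They do not say what a test misses, and so cannot decide which mean should be used.

In this paper we compute the limiting power and answer that question. An alternative changes both the means and the variances of the residuals. The total change in variance moves the two edges of the spectrum, outwards or inwards. The change in the means, together with the change in the variances of individual rows, may create an outlier. This has three consequences.

1. The geometric mean test is biased. As the two models move apart, its power can fall from the size of the test to $0$ before jumping to $1$.
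2. When finitely many nodes change community, the limiting power equals the size below an explicit number of nodes and equals $1$ above it.
3. The minimum is the best mean. The resulting test is asymptotically at least as powerful as the geometric mean test against every sequence of alternatives. It detects changes in the block probabilities at scale $n^{-2/3}$, whereas the difference test needs $n^{-1/2}$.

The outlier transition is of the type found by Baik et al. (2005), and our treatment of low-rank perturbations follows the isotropic approach of Knowles and Yin (2013). We use the local law of Ajanki et al. (2017) and the Green function comparison method of Erdős et al. (2012), with a moving edge as in Lee and Schnelli (2015). Tracy–Widom limits at a single edge for general variance profiles are due to Alt et al. (2020). The closest work on spiked matrices that we know is Lee and Lee (2025), where a finite-rank mean comes with a small perturbation of the variances. Here the rank may grow, and some row variances may change by order one, which moves the outlier threshold itself.

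For a symmetric matrix $A$, we write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for its eigenvalues and $\sigma_1(A)=\|A\|$ for its spectral norm. Matrix inequalities are in the positive semidefinite order. The distribution function of the Tracy–Widom law $TW_1$ is $F_1$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

Section 2 states the results, Section 3 works out two examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 A Class of Two-Sample Tests and Their Power

Let $p_{ij}$ and $q_{ij}$ be the edge probabilities of $\mathcal X$ and $\mathcal Y$. Let $\hat p_{ij}$ and $\hat q_{ij}$ be the block averages computed from estimated labels $\hat g_x$ and $\hat g_y$.

A *rule* consists of a sign $\varsigma\in\{1,-1\}$ and two locally Lipschitz functions $\psi,v$ on $(0,1)^2$, none depending on $n$, such that

$$p\wedge q\le\psi(p,q)\le p\vee q,\qquad (p\wedge q)(1-p\vee q)\le v(p,q)\le(p\vee q)(1-p\wedge q).$$

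Thus $\psi$ is a mean of $p$ and $q$, while $v$ is a mean of $p$ and $q$ times a mean of $1-p$ and $1-q$. The residual matrix of the rule has zero diagonal and

$$\tilde A_{ij}=\frac{X_{ij}+\varsigma Y_{ij}-(1+\varsigma)\psi(\hat p_{ij},\hat q_{ij})}{\sqrt{2(n-1)\,v(\hat p_{ij},\hat q_{ij})}},\qquad i\ne j.$$

The test rejects when $T_n=n^{2/3}[\sigma_1(\tilde A)-2]\ge c_\alpha$, where $F_1(c_\alpha)=1-\alpha/2$. We denote its rejection probability by $\pi_n$.

The standardized mean and the excess variance of a residual are

$$h(p,q)=\frac{p+\varsigma q-(1+\varsigma)\psi(p,q)}{\sqrt{2v(p,q)}},\qquad e(p,q)=\frac{p(1-p)+q(1-q)}{2v(p,q)}-1.$$

The table lists the rule of Fu et al. (2022a), the rule of Ghoshdastidar and von Luxburg (2018), and the rule that we propose. Here $d=|p-q|$.

| Rule | $\varsigma$ | $\psi$ | $v$ | $\sqrt{2v}\,h$ | $2v\,e$ |
|---|---|---|---|---|---|
| geometric | $1$ | $\sqrt{pq}$ | $\psi(1-\psi)$ | $(\sqrt p-\sqrt q)^2$ | $(\sqrt p-\sqrt q)^2-d^2$ |
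| difference | $-1$ | unused | $[p(1-p)+q(1-q)]/2$ | $p-q$ | $0$ |
| minimum | $1$ | $p\wedge q$ | $(p\wedge q)(1-p\vee q)$ | $d$ | $d-d^2$ |

Put $H_{ij}=n^{-1/2}h(p_{ij},q_{ij})$ and $e_{ij}=e(p_{ij},q_{ij})$ for $i\ne j$, and $H_{ii}=e_{ii}=0$. Let $r_i=n^{-1}\sum_je_{ij}$ and $R=\operatorname{diag}(r_1,\dots,r_n)$. The *spike strength* and the *edge shift* are

$$\theta_n=\max_\pm\lambda_1(R\pm H),\qquad \mu_n=n^{-4/3}\sum_{i,j}e_{ij}.$$

### 2.1 The Asymptotic Distributions

All model parameters may depend on $n$. A *cell* is a nonempty intersection of a community of $g_x$ with a community of $g_y$. Let $L$ be the number of cells.

**Assumption 1.** *The entries of $B_x$ and $B_y$ lie in $[c,1-c]$. The communities of $g_x$ and $g_y$ have sizes at least $cn/K_x$ and $cn/K_y$, respectively.*

**Assumption 2.** *$L=O(n^{1/3-\tau})$ for some $\tau>0$. With probability tending to one, $\hat g_x=g_x$ and $\hat g_y=g_y$ up to relabelling.*

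**Assumption 3.** *The matrix $(|e_{ij}|)$ has norm at most $C\sqrt n\,(1+\|H\|)$.*

Assumptions 1 and 2 contain the setting of Fu et al. (2022a), who also use exact recovery and take $K_x,K_y=O(n^{1/6-\tau})$. Indeed, $L\le K_xK_y$. When $g_x=g_y$, we allow $O(n^{1/3-\tau})$ communities. For the three rules in the table, Assumption 3 follows from Assumption 1, since either $e=0$ or $|e|\le Ch$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\limsup\theta_n<1$. Then*

$$\Big(n^{2/3}[\lambda_1(\tilde A)-2]-\mu_n,\ \ n^{2/3}[-\lambda_n(\tilde A)-2]-\mu_n\Big)$$

*converges in distribution to a pair of independent $TW_1$ variables.*

The shift $\mu_n$ may diverge, at a rate up to $n^{1/6}$. Under $H_0$ we have $\theta_n=\mu_n=0$, which gives the exact size.

**Corollary 1.** *Under $H_0$ and Assumptions 1–2, every rule satisfies $\pi_n\to\alpha_0:=\alpha-\alpha^2/4$.*

To locate the outlier, put $x_n=1$ if $\theta_n\le1$. Otherwise let $x_n$ be the solution $x>1$ of

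$$\max_\pm\lambda_1(R/x\pm H)=x. \tag{1}$$

We show in Section 5.2 that it exists and is unique.

**Theorem 2.** *Under Assumptions 1–3, $\sigma_1(\tilde A)/(x_n+x_n^{-1})\to1$ in probability.*

### 2.2 The Asymptotic Power

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) For every sequence of models, $\pi_n\ge1-F_1(c_\alpha-\mu_n)^2-o(1)$.*

*(ii) If $\limsup\theta_n<1$, then $\pi_n=1-F_1(c_\alpha-\mu_n)^2+o(1)$.*

*(iii) If $\liminf\theta_n>1$, then $\pi_n\to1$.*

In particular, the power tends to zero if $\limsup\theta_n<1$ and $\mu_n\to-\infty$. Every smooth symmetric mean has such alternatives.

**Corollary 2.** *Let $\varsigma=1$ and $v=\psi(1-\psi)$, where $\psi$ is symmetric and $C^2$. Fit one community to each of two Erdős–Rényi graphs with edge probabilities $1/2+\delta_n$ and $1/2-\delta_n$. If $n^{-1/3}\ll\delta_n\ll n^{-1/4}$, then $\pi_n\to0$.*

Indeed, symmetry gives $\psi=1/2+O(\delta_n^2)$, so $h=O(\delta_n^2)$ and $e=-4\delta_n^2+O(\delta_n^4)$. Hence Assumption 3 holds, $\theta_n\to0$ and $\mu_n\to-\infty$.

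### 2.3 The Choice of the Mean

We mark the quantities of the minimum rule by an asterisk.

**Theorem 4.** *Consider any sequence of models satisfying Assumptions 1–2.*

*(i) The minimum rule is asymptotically unbiased: $\liminf\pi_n^*\ge\alpha_0$. If $n^{-4/3}\sum_{i\ne j}|p_{ij}-q_{ij}|\to\infty$, then $\pi_n^*\to1$.*

*(ii) For any other rule, $\liminf(\pi_n^*-\pi_n)\ge0$, provided that $(1,1)$ is not a limit point of $(\theta_n,\theta_n^*)$.*

*(iii) For the geometric rule, this proviso always holds.*

## 3 Examples

Assumptions 1 and 2 remain in force. The numbers in this section are evaluations of our formulas, not simulation results.

### 3.1 Example 1: A Change in the Block Probabilities

Let $g_x=g_y$, with $K$ fixed and community proportions tending to $w_1,\dots,w_K>0$. Take $B_x=B$ and $B_y=B+\delta_n\Delta$, where $B$ and $\Delta\ne0$ are fixed and $\delta_n\downarrow0$. For the geometric rule, Taylor expansion gives

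$$\mu_n=(\gamma+o(1))\,n^{2/3}\delta_n^2,\qquad \theta_n=(\vartheta+o(1))\,n^{1/2}\delta_n^2,$$

where

$$\gamma=\sum_{k,l}w_kw_l\frac{\Delta_{kl}^2(1-4B_{kl})}{8B_{kl}^2(1-B_{kl})},\qquad \vartheta=\lambda_1\left[\left(\frac{\sqrt{w_kw_l}\,\Delta_{kl}^2}{4B_{kl}\sqrt{2B_{kl}(1-B_{kl})}}\right)_{k,l}\right].$$

Suppose that $\gamma\ne0$, $n^{1/3}\delta_n\to a$ and $n^{1/4}\delta_n\to b$, with $a,b\in[0,\infty]$. By Theorem 3,

$$\pi_n\to\begin{cases}1-F_1(c_\alpha-\gamma a^2)^2,&\vartheta b^2<1,\\ 1,&\vartheta b^2>1.\end{cases}$$

If all $B_{kl}<1/4$, then $\gamma>0$ and the detection scale is $n^{-1/3}$. If all $B_{kl}>1/4$, then $\gamma<0$. In that case the power falls to zero on the scale $n^{-1/3}$ and stays there until $\delta_n$ reaches $\vartheta^{-1/2}n^{-1/4}$.

Such alternatives need not look close. Erdős–Rényi graphs on $1000$ nodes with edge probabilities $0.6$ and $0.4$ give $\theta_n\approx0.86$ and $\mu_n\approx-3.96$.

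The difference rule has $\mu_n=0$ and $\theta_n\asymp n^{1/2}\delta_n$. The minimum rule has $\mu_n^*\asymp n^{2/3}\delta_n$. Thus, for $n^{-2/3}\ll\delta_n\ll n^{-1/2}$, the minimum rule has limiting power $1$, while the other two have limiting power $\alpha_0$.

### 3.2 Example 2: A Few Nodes Change Community

Fix $K\ge2$ equal communities, with fixed probabilities $p$ within and $q\ne p$ between them. In the second network, move a fixed number $m\ge1$ of nodes from community 1 to community 2. Consider any rule in the table, and write $h=h(p,q)$ and $e=e(p,q)$.

Only $O(n)$ edge probabilities change, so $\mu_n\to0$. Up to $o(1)$ in norm, $R$ equals $2e/K$ on the moved nodes and $0$ elsewhere, and

$$H=|h|\sqrt{2m/K}\,(ab^\top+ba^\top).$$

Here $a$ is the normalized indicator of the moved nodes, and $b$ is a unit vector supported on the other nodes. Hence $\theta_n$ tends to the positive root of $x^2-(2e/K)x-2mh^2/K$. Theorem 3 gives

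$$\pi_n\to\begin{cases}\alpha_0,&mh^2+e<K/2,\\ 1,&mh^2+e>K/2.\end{cases}$$

For $p=0.4$ and $q=0.1$, values used by Fu et al. (2022a), the thresholds are as follows.

| Rule | $h^2$ | $e$ | Power tends to 1 if | Least such $m$ for $K=2$ |
|---|---|---|---|---|
| geometric | $1/32$ | $1/32$ | $m>16K-1$ | 32 |
| difference | $3/11$ | $0$ | $m>11K/6$ | 4 |
| minimum | $3/4$ | $7/4$ | $m>(2K-7)/3$ | 1 |

Theorem 2 and Corollary 2 in the arXiv version of Fu et al. (2022a) assert consistency against every alternative. Both examples show that this requires a separation condition.

## 4 Discussion

A smooth symmetric mean differs from the arithmetic mean only at second order. It therefore produces a weak signal, and near probability $1/2$ it overstates the residual variance. The minimum produces a first-order signal and never overstates the variance. This accounts for the difference between the two tests.

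The results have three limitations. First, when $\theta_n\to1$ we obtain only Theorem 2 and the lower bound of Theorem 3(i). Second, we assume dense networks and exact label recovery. Third, Theorem 4 compares the spectral tests of Section 2 with each other and is not a minimax statement. Under exact recovery, a direct comparison of the fitted labels and block averages can detect smaller changes.

In finite samples, estimation noise acts on the minimum rule like a small alternative. The proof bounds its effect on the scaling of $T_n$ by $Kn^{-1/3+o(1)}$, where $K=K_x\vee K_y$. This bound decays slowly, so calibration by a bootstrap that refits both models deserves study.

## 5 Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^\varepsilon b$ w.o.p. for every $\varepsilon>0$. Such bounds are uniform in deterministic parameters. A bar over a vector denotes the average of its coordinates.

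Call a symmetric random matrix $W$ *regular* if it has the following properties.

- Its diagonal is zero. Its entries above the diagonal are independent, centred and bounded by $Cn^{-1/2}$. The law of $W_{ij}$ depends only on the cells of $i$ and $j$.
- Define $e_{ij}=n\operatorname{Var}W_{ij}-1$ for $i\ne j$, and define $e_{ii}$, $r_i$ and $R$ as before. For some constant $c_0\in(0,1)$,

$$1+e_{ij}\ge c_0,\qquad \|(|e_{ij}|)\|\le C\sqrt n,\qquad \max_ir_i\le1-c_0. \tag{2}$$

Put $\varrho_i=n^{-1}\sum_j|e_{ij}|\ge|r_i|$. Applying the middle bound in (2) to the vector $\mathbf 1$ gives

$$\sum_i\varrho_i^2\le C,\qquad \sum_i\varrho_i\le C\sqrt n. \tag{3}$$

We use Corollaries 1.3, 1.11 and 1.14 and Theorem 1.13 of Ajanki et al. (2017), numbered as in the arXiv version.

**Lemma 1** (Ajanki et al., 2017). *Let $Z$ be real symmetric, with independent centred entries on and above the diagonal and variance matrix $S=(s_{ij})$. Assume $s_{ij}\le C/n$, $(S^2)_{ij}\ge c/n$ and $\mathbb E|Z_{ij}|^k\le C_ks_{ij}^{k/2}$ for all $k$. For $\Im z>0$, the equation*

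$$-1/m_i=z+(Sm)_i,\qquad \Im m_i>0, \tag{4}$$

*has a unique solution $m(z)$, which is analytic. Suppose that $\sup_z\|m(z)\|_\infty\le C$. Then $m$ extends continuously to $\mathbb R$, where $\pi^{-1}\Im\bar m$ is a compactly supported probability density. Let $\beta$ be the right end of its support, and let $G(z)=(Z-z)^{-1}$.*

*For deterministic unit vectors $a,a'$ and unit eigenvectors $u$ of $Z$, we have $\lambda_1(Z)-\beta\prec n^{-2/3}$, $a^\top u\prec n^{-1/2}$, and*

$$a^\top[G(z)-\operatorname{diag}m(z)]a'\prec\sqrt{\frac{\Im\bar m(z)}{n\Im z}}+\frac1{n\Im z}$$

*uniformly for $\Re z\ge\beta-c$ and $\Im z\ge n^{-9/10}$.*

Let $V$ be a GOE matrix independent of $W$, with off-diagonal variance $1/n$ and diagonal variance $2/n$. For $t\in[0,1]$, put

$$W_t=\sqrt t\,W+\sqrt{1-t}\,V,\qquad \beta_t=2+t\bar r,\qquad b_i=-\frac1{1-tr_i}.$$

**Lemma 2.** *If $W$ is regular, then Lemma 1 applies to $W_t$ uniformly in $t$, and $\beta=\beta_t+O(1/n)$. For $|z-\beta_t|\le n^{-1/2}$ and $\Im z\ge n^{-9/10}$,*

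$$|m_i-b_i|\le C|z-\beta_t|^{1/2},\qquad a^\top[G(z)-\operatorname{diag}b]a'\prec|z-\beta_t|^{1/2}+\frac1{n\Im z}. \tag{5}$$

*For $1+c\le x\le C$ and $z=x+1/x$,*

$$a^\top[(z-W)^{-1}-(x-R/x)^{-1}]a'\prec n^{-1/3}. \tag{6}$$

*Proof.* The variance and moment conditions of Lemma 1 are immediate. Write $S=n^{-1}\mathbf 1\mathbf 1^\top+F$, $f=F\mathbf 1$ and $\sigma^2=1+\bar f$. Then

$$|F_{ij}|\le C/n,\qquad \|F\|\le Cn^{-1/2},\qquad \|f\|_2\le C,\qquad f_i=tr_i+O(1/n).$$

In particular, $|f_i|\le1-c_0+O(1/n)$, $\sigma=1+O(n^{-1/2})$ and $2\sigma=\beta_t+O(1/n)$.

Fix $z$ and suppose for now that $\|m\|_\infty\le4/c_0$. Then $\|Fm\|_2\le C$. By (4), $m_i-m_j=m_im_j[(Fm)_i-(Fm)_j]$. Summing the squares gives $\|m-\bar m\mathbf 1\|_2\le C$. Consequently,

$$(Fm)_i=f_i\bar m+O(n^{-1/2}),\qquad m^\top Fm=n\bar f\bar m^2+O(1).$$

Multiplying (4) by $m_i$ and averaging, we obtain

$$1+z\bar m+\sigma^2\bar m^2=O(1/n).$$

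So $\bar m$ is within $O(n^{-1/2})$ of a root of $1+zw+\sigma^2w^2$. The roots are $m_\sigma$, which has positive imaginary part and modulus at most $1/\sigma$, and $\tilde m=1/(\sigma^2m_\sigma)$.

To choose between them, let $M=(|m_i|s_{ij}|m_j|)$. Then $\|M\|=|\bar m|^2+O(n^{-1/2})$. The imaginary part of (4) is

$$\Im m_i=|m_i|^2[\Im z+(S\Im m)_i]. \tag{7}$$

Thus the positive vector $y=(\Im m_i/|m_i|)$ satisfies $My\le y$ entrywise. By the Perron–Frobenius theorem, $\|M\|\le1$.

If $\bar m=\tilde m+O(n^{-1/2})$, it follows that $|\tilde m|=1+O(n^{-1/2})$. Also $\Im\tilde m=O(n^{-1/2})$, because $\Im\tilde m<0<\Im\bar m$. These two facts imply $\tilde m=m_\sigma+O(n^{-1/2})$. In either case, then, $\bar m=m_\sigma+O(n^{-1/2})$, and (4) becomes

$$1/m_i=1/m_\sigma-f_im_\sigma+O(n^{-1/2}). \tag{8}$$

The right side has modulus at least $c_0/2$ for large $n$.

We have shown, uniformly in $z$, that $\|m\|_\infty\le4/c_0$ implies $\|m\|_\infty\le2/c_0$. Since $m$ is continuous and $\|m\|_\infty\le1/\Im z$, the stronger bound holds on the whole upper half-plane. Lemma 1 therefore applies, and the preceding estimates extend to real $z$.

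At $z=2\sigma-C'/n$ with $C'$ large, $\Im m_\sigma$ exceeds the error in $\bar m=m_\sigma+O(n^{-1/2})$. Hence $\beta\ge2\sigma-C'/n$. Conversely, suppose that $z>2\sigma$ and $\Im\bar m(z)>0$. Then (7) shows that $1$ is an eigenvalue of $M$. Thus $|m_\sigma(z)|\ge1-O(n^{-1/2})$, which forces $z-2\sigma=O(1/n)$. This proves $\beta=\beta_t+O(1/n)$.

On the domain of (5), $m_\sigma=-1+O(|z-\beta_t|^{1/2})$. So (5) follows from (8) and Lemma 1. For (6), apply them at $z+\mathrm in^{-1/3}$, where $m_\sigma=-1/x+O(n^{-1/3})$. Removing the imaginary part changes the resolvent by $O(n^{-1/3})$ in norm, since $z-\lambda_1(W)\ge c$ w.o.p. $\square$

The next lemma is the real analogue of a result of Bornemann (2010) and Bianchi et al. (2010). We include a proof for completeness.

**Lemma 3.** *The variables $\xi_\pm=n^{2/3}[\lambda_1(\pm V)-2]$ converge jointly to independent $TW_1$ variables.*

*Proof.* The marginal limits are due to Tracy and Widom (1996). Let $V'$ be an independent copy of $V$, and put $V_\rho=\rho V+\sqrt{1-\rho^2}\,V'$. Let $u$ be the top unit eigenvector of $V$, and let $w_\rho$ be the bottom unit eigenvector of $V_\rho$.

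For Lipschitz functions of a standard Gaussian vector $\zeta$, the Gaussian covariance identity states that

$$\operatorname{Cov}(f_1(\zeta),f_2(\zeta))=\int_0^1\mathbb E\langle\nabla f_1(\zeta),\nabla f_2(\zeta_\rho)\rangle\,d\rho,$$

where $\zeta_\rho$ is a $\rho$-correlated copy. For bounded smooth $\varphi_\pm$ with bounded derivatives, it gives

$$|\operatorname{Cov}(\varphi_+(\xi_+),\varphi_-(\xi_-))|\le Cn^{1/3}\sup_\rho\mathbb E(u^\top w_\rho)^2.$$

Take $z=-2+\mathrm in^{-1/2}$, and use an orthonormal basis that depends only on $V$ and begins with $u$. The Schur complement formula gives

$$\frac1{u^\top(V_\rho-z)^{-1}u}=\rho\lambda_1(V)+O_\prec(n^{-1/2})-z-(1-\rho^2)\,y^\top(Z-z)^{-1}y.$$

Here $Z$ is the remaining minor of $V_\rho$, and $y\sim N(0,I_{n-1}/n)$ is independent of $Z$. By interlacing and (5) for $-V_\rho$, we have $n^{-1}\operatorname{tr}(Z-z)^{-1}=1+o(1)$ w.o.p. The Gaussian quadratic form differs from this normalized trace by $O_\prec(n^{-1}\|(Z-z)^{-1}\|_F)=O_\prec(n^{-1/4})$.

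The right side of the Schur formula thus has real part at least $1/2$ w.o.p. Since $\lambda_n(V_\rho)+2\prec n^{-2/3}$,

$$(u^\top w_\rho)^2\le2n^{-1/2}\,\Im[u^\top(V_\rho-z)^{-1}u]\le4n^{-1/2}\qquad\text{w.o.p.}$$

The covariance is therefore $O(n^{-1/6})$. $\square$

**Lemma 4.** *If $W$ is regular, the two variables $n^{2/3}[\lambda_1(\pm W)-2-\bar r]$ converge jointly to independent $TW_1$ variables.*

*Proof.* **Step 1: smoothing.** Fix $s_+,s_-\in\mathbb R$ and set

$$\epsilon=\tfrac1{100},\qquad \ell=n^{-2/3-\epsilon},\qquad \eta=n^{-2/3-4\epsilon},\qquad \Psi=n^{-1/3+4\epsilon}.$$

Let $G$ be the resolvent of $W_t$. Put $E_1=\beta_t+s_+n^{-2/3}$, $E_2=\beta_t+n^{-2/3+\epsilon}$ and

$$\nu_+=\frac1\pi\int_{E_1}^{E_2}\Im\operatorname{tr}G(y+\mathrm i\eta)\,dy.$$

Define $\nu_-$ in the same way from $-W_t$ and $s_-$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\Phi=\chi(\nu_+)\chi(\nu_-)$.

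We have $\lambda_1(W_t)\le E_2-\ell$ w.o.p. If also $\lambda_1(W_t)\ge E_1+\ell$, this eigenvalue alone contributes at least $1/2$ to $\nu_+$. If $\lambda_1(W_t)\le E_1-\ell$, then (5) gives

$$\nu_+\le C(E_2-E_1)\frac\eta\ell\,\Im\operatorname{tr}G(E_1+\mathrm i\ell)\prec n^{-\epsilon}.$$

The same holds for $\nu_-$. So $\mathbb E\Phi$ lies, up to $o(1)$, between the values of the joint distribution function of $n^{2/3}[\lambda_1(\pm W_t)-\beta_t]$ at $(s_\pm-n^{-\epsilon})$ and at $(s_\pm+n^{-\epsilon})$. By Lemma 3 and the continuity of $F_1$, it suffices to prove $\frac d{dt}\mathbb E\Phi=o(1)$ uniformly in $t\in(0,1)$.

**Step 2: derivatives.** Put $z_k=E_k+\mathrm i\eta$ and $[\![f]\!]=\pi^{-1}\Im[f(z_2)-f(z_1)]$. By (5), at both points,

$$G_{ij}=b_i\delta_{ij}+O_\prec(\Psi). \tag{9}$$

Let $\partial_{ij}$ denote differentiation in the symmetric $(i,j)$ entry of $W_t$. Since $G^2=dG/dz$, we have $\partial_{ii}\nu_+=-[\![G_{ii}]\!]$ and, for $i\ne j$,

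$$\begin{aligned}\partial_{ij}\nu_+&=-2[\![G_{ij}]\!],\qquad \partial_{ij}^2\nu_+=2[\![G_{ii}G_{jj}+G_{ij}^2]\!],\\ \partial_{ij}^3\nu_+&=-[\![12G_{ii}G_{jj}G_{ij}+4G_{ij}^3]\!].\end{aligned}$$

Every derivative of positive order is $[\![\,\cdot\,]\!]$ of a real polynomial in the entries of $G$. Because the $b_i$ are real, each is $O_\prec(\Psi)$. Writing $\Phi_\pm=\partial\Phi/\partial\nu_\pm$, we get, for fixed $k\ge1$,

$$\partial_{ij}^k\Phi=\sum_\pm\Phi_\pm\,\partial_{ij}^k\nu_\pm+O_\prec(\Psi^2),\qquad \partial_{ij}^k\Phi_\pm\prec\Psi. \tag{10}$$

By the resolvent identity, (9) and (10) also hold, uniformly, when $W_{ij}$ is replaced by any number of modulus at most $Cn^{-1/2}$. All these quantities are deterministically bounded by a power of $n$, so the estimates pass to expectations.

We use the standard cumulant expansion. For a centred variable $w$ with $|w|\le a$ and cumulants $\kappa_l$, Taylor's theorem gives

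$$\mathbb E[wf(w)]=\sum_{l=1}^k\frac{\kappa_{l+1}}{l!}\mathbb Ef^{(l)}(w)+O\Big(a^{k+2}\sup_{|x|\le a}|f^{(k+1)}(x)|\Big). \tag{11}$$

For Gaussian $w$, the term $l=1$ alone is exact.

**Step 3: the time derivative.** Apply (11) with $k=2$ to the entries of $W$, and Gaussian integration by parts to those of $V$. The remainders and the diagonal of $V$ contribute $O_\prec(\Psi)$. Hence

$$\frac d{dt}\mathbb E\Phi=\sum_{i<j}\frac{e_{ij}}{2n}\mathbb E\partial_{ij}^2\Phi+\frac{\sqrt t}4\sum_{i<j}\kappa_3(W_{ij})\mathbb E\partial_{ij}^3\Phi+\sum_\pm\mathbb E[\Phi_\pm\dot\nu_\pm]+O_\prec(\Psi).$$

Here $\dot\nu_+=\bar r[\![\operatorname{tr}G]\!]$ comes from the motion of $E_1$ and $E_2$. By (3), the $O_\prec(\Psi^2)$ terms in (10) contribute $O_\prec(\sqrt n\,\Psi^2)=o(1)$. We treat the terms containing $\Phi_+$. Those containing $\Phi_-$ follow on replacing $W_t$ by $-W_t$.

For the third cumulants, $\partial_{ij}^3\nu_+=-12b_ib_j[\![G_{ij}]\!]+O_\prec(\Psi^2)$. The coefficient $\kappa_3(W_{ij})b_ib_j$ is $O(n^{-3/2})$ and depends only on the cells of $i$ and $j$. For two cells $\mathcal C,\mathcal C'$, possibly equal, (5) and (9) give

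$$\sum_{i\in\mathcal C,\ j\in\mathcal C',\ i\ne j}G_{ij}\prec\sqrt{|\mathcal C||\mathcal C'|}\,\Psi.$$

Since $(\sum_{\mathcal C}|\mathcal C|^{1/2})^2\le Ln$, the third cumulants contribute $O_\prec(Ln^{-1/2}\Psi+\sqrt n\,\Psi^2)=o(1)$.

For the variances, (9) gives

$$\sum_{i<j}\frac{e_{ij}}{2n}\partial_{ij}^2\nu_+=\frac1n\sum_{i,j}e_{ij}b_j[\![G_{ii}]\!]+O_\prec(\sqrt n\,\Psi^2).$$

We have $b_j=-1+O(\varrho_j)$. Replacing $b_j$ by $-1$ thus costs $O_\prec(\Psi\sum_j\varrho_j^2)=O_\prec(\Psi)$. Adding the term with $\dot\nu_+$ leaves

$$-\sum_ir_i\,\mathbb E\big(\Phi_+[\![G_{ii}-n^{-1}\operatorname{tr}G]\!]\big). \tag{12}$$

**Step 4: the cancellation in (12).** Let $z$ be $z_1$ or $z_2$. Multiply the identity $1+zG_{ii}=\sum_j(W_t)_{ij}G_{ij}$ by $\Phi_+$. For $j\ne i$,

$$\partial_{ij}(\Phi_+G_{ij})=-\Phi_+G_{ii}G_{jj}+O_\prec(\Psi^2),\qquad \partial_{ij}^2(\Phi_+G_{ij})\prec\Psi.$$

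Use (11) with $k=1$ and Gaussian integration by parts. The remainders total $O_\prec(n^{-1/2}\Psi)$, and the term $j=i$ is $O_\prec(1/n)$. Therefore

$$\mathbb E\Big[\Phi_+\Big(1+zG_{ii}+G_{ii}\sum_js_{ij}G_{jj}\Big)\Big]\prec\Psi^2.$$

Put $\omega_j=G_{jj}-m_j\prec\Psi$. Linearizing around (4) gives

$$\mathbb E[\Phi_+\omega_i]=m_i^2\,\mathbb E[\Phi_+(S\omega)_i]+O_\prec(\Psi^2).$$

Now $m_i=-1+O(\varrho_i+\Psi)$. Also $(Sy)_i=\bar y+O((\varrho_i+n^{-1})\|y\|_\infty)$ for every vector $y$. Hence

$$\mathbb E[\Phi_+(\omega_i-\bar\omega)]\prec\Psi^2+\varrho_i\Psi.$$

The same two facts, applied to (7) with $\Im m_j=O(\Psi)$ and $\eta\le\Psi^2$, give $\Im(m_i-\bar m)=O(\Psi^2+\varrho_i\Psi)$. Since $\Phi_+$ is real, (12) is

$$O_\prec\Big(\sum_i\varrho_i(\Psi^2+\varrho_i\Psi)\Big)=O_\prec(\sqrt n\,\Psi^2+\Psi)=o(1).\qquad\square$$

We next add a perturbation. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on cells, and let $n_{(i)}$ be the size of the cell of $i$. Define

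$$Q=\Pi+\operatorname{diag}(1/n_{(1)},\dots,1/n_{(n)}),\qquad \varepsilon_n=n^{-2/3-\tau/2}.$$

Then $Q$ is positive definite, $\|Q\|\le2$ and $\operatorname{tr}Q=2L$.

**Lemma 5.** *Let $W$ be regular. Let $A$ be symmetric, possibly depending on $W$, and let $A_0$ be deterministic. Suppose that $-CQ\le A\le CQ$ and $\|A-A_0\|=o(1)$ w.o.p. Then the following hold w.o.p.*

*(i) $\lambda_1(W+A)\ge\lambda_1(W)-\varepsilon_n$.*

*(ii) If $\lambda_1(A_0+R)\le1-c$, then $\lambda_1(W+A)\le\lambda_1(W)+\varepsilon_n$.*

*(iii) If $x\in[1+c,C]$ is deterministic and $|\lambda_1(A_0+R/x)-x|\ge c$, then $\lambda_1(W+A)-(x+1/x)$ has the sign of $\lambda_1(A_0+R/x)-x$.*

*Proof.* Let $u$ be a top unit eigenvector of $W$. Applying Lemma 1 to an eigenbasis of $Q$ gives $|u^\top Au|\le Cu^\top Qu\prec L/n$. This proves (i).

We need two observations. First, if $a^\top Za'\prec n^{-1/3}$ uniformly in deterministic unit vectors $a,a'$, then

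$$\|Q^{1/2}ZQ^{1/2}\|\prec Ln^{-1/3}=O(n^{-\tau}). \tag{13}$$

This follows by computing the Frobenius norm in an eigenbasis of $Q$.

Second, let $N,N_0$ be positive definite with $cI\le N_0\le CI$. Put $P=Q^{1/2}NQ^{1/2}$ and $P_0=Q^{1/2}N_0Q^{1/2}$, and suppose that $\|P-P_0\|=o(1)$. Write $A=Q^{1/2}JQ^{1/2}$, so that $\|J\|\le C$. The matrices $N^{1/2}AN^{1/2}$ and $P^{1/2}JP^{1/2}$ have the same spectrum, and $\|P^{1/2}-P_0^{1/2}\|\le\|P-P_0\|^{1/2}$. Thus

$$\lambda_1(N^{1/2}AN^{1/2})=\lambda_1(N_0^{1/2}A_0N_0^{1/2})+o(1).$$

Subtracting $1$ and using congruence, we conclude that

$$|\lambda_1(A_0-N_0^{-1})|\ge c\ \Longrightarrow\ \operatorname{sign}\lambda_1(A-N^{-1})=\operatorname{sign}\lambda_1(A_0-N_0^{-1}). \tag{14}$$

Part (iii) follows from (6), (13) and (14), with $N=(x+1/x-W)^{-1}$ and $N_0=(x-R/x)^{-1}$.

For (ii), take $y=\lambda_1(W)+\varepsilon_n$, $N=(y-W)^{-1}$ and $N_0=(I-R)^{-1}$. Let $z=\beta_1+\mathrm in^{-2/3}$, so that $|y-z|\prec n^{-2/3}$. For every eigenvalue $\lambda$ of $W$,

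$$\Big|\frac1{y-\lambda}+\frac1{\lambda-z}\Big|\le\frac{|y-z|\,(1+|y-z|/\varepsilon_n)}{|\lambda-z|^2}\prec n^{\tau/2}\,\Im\frac1{\lambda-z}.$$

Hence $\pm[N+\Re G(z)]\le n^{2\tau/3}\Im G(z)$ w.o.p. By (5), the bound (13) applies to both $\Im G(z)$ and $\Re G(z)+N_0$. So $\|P-P_0\|\prec n^{-\tau/3}$, and (14) gives $A<y-W$. $\square$

Finally, we remove the estimated parameters. From now on, $W$ is the matrix with zero diagonal and

$$W_{ij}=\frac{X_{ij}-p_{ij}+\varsigma(Y_{ij}-q_{ij})}{\sqrt{2n\,v(p_{ij},q_{ij})}},\qquad i\ne j.$$

Its excess variances are the $e_{ij}$ of Section 2. By Assumption 2, we may replace $\hat g_x,\hat g_y$ by $g_x,g_y$, since this changes $\tilde A$ only on an event of vanishing probability.

**Lemma 6.** *Under Assumptions 1–2, $\|W\|\le C$ w.o.p., and there is a symmetric matrix $A$ such that*

$$\big\|\sqrt{1-1/n}\,\tilde A-W-A\big\|\prec n^{-2/3-\tau},\qquad \|A-H\|\prec n^{-1/6}.$$

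*If $\|H\|\le C$, then also $-CQ\le A\le CQ$ w.o.p.*

*Proof.* Let $K=K_x\vee K_y\le L$. Hoeffding's inequality gives $\max_{i,j}(|\hat p_{ij}-p_{ij}|+|\hat q_{ij}-q_{ij}|)\prec K/n$. Since $\psi$ and $v$ are locally Lipschitz,

$$\sqrt{1-1/n}\,\tilde A=W+\Xi\circ W+H+\Gamma-\operatorname{diag}\Gamma.$$

Here $\circ$ is the entrywise product. The symmetric matrices $\Xi,\Gamma$ are constant on pairs of cells, and satisfy $\Xi_{ij}\prec K/n$ and $\Gamma_{ij}\prec Kn^{-3/2}$.

For a fixed symmetric matrix $\Xi'$ of signs, Hoeffding's inequality and a $1/4$-net of the sphere give $\mathbb P(\|\Xi'\circ W\|>C)\le e^{-n}$. At most $2^{L^2}=e^{o(n)}$ such matrices are constant on pairs of cells. A union bound and convexity of the norm show that, w.o.p., $\|W\|\le C$ and $\|\Xi\circ W\|\le C\max_{i,j}|\Xi_{ij}|$. The two estimates follow with $A=H+\Gamma$.

Let $H^\circ=(n^{-1/2}h(p_{ij},q_{ij}))$, with the diagonal included. Then $\|H^\circ\|\le\|H\|+Cn^{-1/2}$, and

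$$A=\Pi(H^\circ+\Gamma)\Pi-\operatorname{diag}H^\circ.$$

Testing $H^\circ$ on the normalized indicator of a cell gives $|H^\circ_{ii}|\le\|H^\circ\|/n_{(i)}$. This proves the last assertion. $\square$

### 5.1 Proof of Theorem 1

Since $R\ge-I$ and $H$ has zero diagonal, $\|H\|\le\theta_n+1$ and $\max_ir_i\le\theta_n$. By Assumptions 1 and 3, $W$ is therefore regular for large $n$. Apply Lemma 5(i) and (ii) to $(\pm W,\pm A)$, with $A_0=\pm H$. Together with Lemma 6, this gives

$$\lambda_1(\pm\tilde A)=\lambda_1(\pm W)+o_p(n^{-2/3}).$$

The theorem follows from Lemma 4, because $\mu_n=n^{2/3}\bar r$. $\square$

### 5.2 Proof of Theorem 2

Put $\phi_n(x)=\max_\pm\lambda_1(R/x\pm H)-x$. Since $-(1-c)I\le R\le CI$, for $1\le x<x'$ we have

$$-C(x'-x)\le\phi_n(x')-\phi_n(x)\le-c(x'-x). \tag{15}$$

As $\phi_n(1)=\theta_n-1$, equation (1) has a unique solution $x>1$ when $\theta_n>1$.

By passing to subsequences, we may assume that $\|H\|$ either tends to infinity or is bounded. In the first case $x_n=\|H\|+O(1)$, and Lemma 6 gives the result.

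Suppose that $\|H\|\le C$. The matrix $W$ may violate the last condition in (2), so we rescale the offending rows. By (3), the set $\mathcal I=\{i:r_i>1/2\}$ has bounded size. It is a union of cells. Let $D$ be diagonal, with entries $1+r_i$ on $\mathcal I$ and $1$ elsewhere, and put $W'=D^{-1/2}WD^{-1/2}$.

Only boundedly many rows and columns have changed. The row parameters of $W'$ are $r_i'=O(1/n)$ on $\mathcal I$ and $r_i'=r_i+O(1/n)$ elsewhere. Thus $W'$ is regular, and

$$\bar r'=\bar r+O(1/n),\qquad D-I+DR'=R+O(1/n). \tag{16}$$

Moreover, $D$ commutes with $Q$, $I\le D\le CI$ and $0\le I-D^{-1}\le CQ$. Lemma 5(i), applied with both signs, gives w.o.p.

$$\sigma_1(W+A)\ge\sigma_1(W'+D^{-1/2}AD^{-1/2})\ge\sigma_1(W')-\varepsilon_n. \tag{17}$$

Now let $x\in[1+c,C]$ and $z=x+1/x$. Define

$$A'=D^{-1/2}AD^{-1/2}+z(I-D^{-1}),$$

and define $A_0'$ in the same way with $H$ in place of $A$. Direct calculation and (16) give

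$$\begin{aligned}D^{1/2}(W'+A'-z)D^{1/2}&=W+A-z,\\ D^{1/2}(A_0'+R'/x-x)D^{1/2}&=H+R/x-x+O(1/n).\end{aligned}$$

Apply Lemma 5(iii) to $(W',A')$, and repeat the argument starting from $(-W,-A)$. If $\phi_n(x)\le-c$, we obtain $\sigma_1(W+A)<z$ w.o.p. If $\phi_n(x)\ge c$, we obtain $\sigma_1(W+A)>z$ w.o.p.

Fix $\varepsilon>0$. By (15), the choice $x=x_n+\varepsilon$ gives the required upper bound. When $x_n\ge1+2\varepsilon$, the choice $x=x_n-\varepsilon$ gives the lower bound. Otherwise the lower bound follows from (17), since $\sigma_1(W')\to2$ in probability. Letting $\varepsilon\downarrow0$ and using Lemma 6 completes the proof. $\square$

### 5.3 Proof of Theorem 3

Since $F_1^2$ is continuous, convergence of distribution functions to $F_1^2$ is uniform. Part (ii) therefore follows from Theorem 1, even when $\mu_n$ is unbounded.

If $\liminf\theta_n>1$, then (15) gives $\liminf x_n>1$. Part (iii) follows from Theorem 2.

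For (i), pass to subsequences. If $\|H\|\to\infty$, then $\pi_n\to1$ by (iii). If $\|H\|$ is bounded, then (17) and Lemma 6 give

$$T_n\ge n^{2/3}[\sigma_1(W')-2]-o_p(1).$$

Now apply Lemma 4 to $W'$, noting that $n^{2/3}\bar r'=\mu_n+o(1)$ by (16). $\square$

### 5.4 Proof of Theorem 4

For $p,q\in[c,1-c]$, we have $e^*=d(1-d)/(2v^*)\ge c'd$ for a constant $c'>0$. Part (i) follows from Theorem 3(i).

The definition of a rule gives $|h|\le h^*$ and $e\le e^*$. It also gives $|e|\le Ch^*$, because $2v$ and $p(1-p)+q(1-q)$ both lie in $[2v^*,2v^*+2d]$. For a unit vector $u$, let $|u|$ be the vector of its absolute values. Then

$$u^\top(R\pm H)u\le|u|^\top(R^*+H^*)|u|.$$

Hence $\theta_n\le\theta_n^*$. Also $\mu_n\le\mu_n^*$.

Pass to a subsequence on which $\theta_n\to\theta$ and $\theta_n^*\to\theta^*$, allowing infinite limits. If $\theta^*>1$, then $\pi_n^*\to1$ and (ii) is immediate. Otherwise $\|H^*\|$ is bounded, so $|e|\le Ch^*$ gives Assumption 3 for the competing rule. The proviso and $\theta\le\theta^*\le1$ imply $\theta<1$. By Theorem 3(ii) and (i),

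$$\pi_n=1-F_1(c_\alpha-\mu_n)^2+o(1)\le1-F_1(c_\alpha-\mu_n^*)^2+o(1)\le\pi_n^*+o(1).$$

This proves (ii).

For the geometric rule, Assumption 1 gives

$$(\sqrt p-\sqrt q)^2=d\,\frac{|\sqrt p-\sqrt q|}{\sqrt p+\sqrt q}\le(1-c)d.$$

Thus $0\le h\le(1-c)h^*$ and $e\le(1-c)e^*$. The same quadratic form comparison yields $\theta_n\le(1-c)\theta_n^*$, which proves (iii). $\square$
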